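# Support Stability of Group Lasso over All Gaussian Designs: A Universal Lower Bound and the Benefit of Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how few measurements can make the group Lasso support stable, when the rows of the design are independent Gaussian vectors whose covariance may be chosen freely. The signal has $s\to\infty$ active blocks among $n\geqslant 2s$ blocks of size $B$, with uniformly random positions and directions. We prove that, for every covariance, the identifiability criterion can hold with probability tending to one only if there are at least $(2-o(1))\,s(B+\log n)$ measurements. This threshold is exact when $B\ll\log n$, when $B\gg\log n$, and when $s=n^{o(1)}$. Independent entries attain it in the first two cases. In the third case, with $B$ of order $\log n$, they need up to 38% more measurements than a strongly correlated design which attains it. For $s=n^\theta$ with $0<\theta<1$ and $B$ of order $\log n$, we obtain bounds but not the exact constant.**

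## I. Group Lasso with Gaussian Designs

The coordinates of $\mathbb R^N$ are split into $n$ blocks of size $B$. A vector $x^0$ is observed through $y=\Phi x^0+w$, with $\Phi\in\mathbb R^{d\times N}$, and is estimated by

$$(\mathcal P_\lambda(y))\qquad x^\star\in\underset{x}{\operatorname{argmin}}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\sum_b\|x_b\|_2 .$$

Let $I$ be the set of nonzero blocks of $x^0$, let $s=|I|$, and let $u=(x^0_b/\|x_b^0\|_2)_{b\in I}$. Golbabaee and Peyré [1] proved that $x^\star$ is supported exactly on $I$, for small noise and a suitable $\lambda$, as soon as

$$\mathbf{IC}(x^0)=\max_{j\notin I}\|\Phi_j^*\Phi_I^{+,*}u\|_2<1 .$$

Here $\Phi_I^{+,*}=\Phi_I(\Phi_I^*\Phi_I)^{-1}$, and we set $\mathbf{IC}(x^0)=+\infty$ if $\Phi_I$ is not injective. Conversely, for injective $\Phi_I$, the inequality $\mathbf{IC}(x^0)>1$ rules out support recovery in this low-noise regime [2], [3].

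The criterion allows $d$ to be much smaller than $N$, but it does not say by how much, nor which designs are best. We study these two questions in the following model.

- The rows of $\Phi$ are independent centered Gaussian vectors with covariance $\Sigma$. The matrix $\Sigma$ is arbitrary and may be singular. This includes any dictionary sensed by a Gaussian matrix, and any weighting of the blocks.
- The support $I$ is uniform among sets of $s$ blocks, and each $u_b$ is uniform on the unit sphere of $\mathbb R^B$. These variables and $\Phi$ are independent.
- Limits are taken along sequences with $s\to\infty$ and $n\geqslant2s$. The parameters $B$, $d$ and $\Sigma$ may vary arbitrarily along the sequence.

## II. Sample Size for Support Stability

*a) Main Contribution:* Let $h(t)=t-1-\log t$, and let $\tau:[0,\infty)\to[1,\infty)$ be the inverse of $h$ on $[1,\infty)$. Define

$$d_\star(m)=s\Big[\,2B+2\log n+B\log\tau\Big(\frac{2\log m}{B}\Big)\Big].$$

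The last term is nonnegative. Our main result is a lower bound that does not depend on the covariance.

*Theorem 1: For any sequence of covariances $\Sigma$, if $\mathbb P(\mathbf{IC}(x^0)<1)\to1$, then*

$$d\geqslant(1-o(1))\,d_\star(s)\geqslant(2-o(1))\,s\,(B+\log n).$$

The second result gives designs that succeed. We write $\mathrm{kl}(f,a)=f\log\frac fa+(1-f)\log\frac{1-f}{1-a}$.

*Theorem 2: (i) Let $\Sigma=\mathrm{Id}$ and fix $\zeta>0$. If $d\geqslant(1+\zeta)d_\star(n)$, then $\mathbb P(\mathbf{IC}(x^0)\leqslant1-c)\to1$ for some $c>0$. If $2\log n/B\to\kappa\in(0,\infty)$ and $d\leqslant(1-\zeta)d_\star(n)$, then $\mathbb P(\mathbf{IC}(x^0)<1)\to0$.*

*(ii) Suppose that $2\log n/B\to\kappa\in(0,\infty)$ and $\log s/\log n\to\theta\in[0,1)$. Fix $0<a<f<1$ with $\mathrm{kl}(f,a)>\theta\kappa$, and fix*

$$\mu>1+\frac{(1-f)^2}{1-a}\,\tau\Big(\frac{\theta\kappa}{1-f}\Big)+\frac{f^2}{a}\,\tau\Big(\frac\kappa f\Big).\tag{1}$$

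*There exist $c>0$ and explicit covariances $\Sigma\succeq c\,\mathrm{Id}$, with bounded diagonal, such that $d\geqslant\mu sB$ implies $\mathbb P(\mathbf{IC}(x^0)\leqslant1-c)\to1$.*

We call $\bar d$ the *optimal threshold* if, for every $\zeta>0$, some covariance achieves $\mathbb P(\mathbf{IC}(x^0)<1)\to1$ with $(1+\zeta)\bar d$ measurements, and none does with $(1-\zeta)\bar d$.

*Corollary 1:*

1. *The optimal threshold is $2s(B+\log n)$ if $B/\log n\to0$, if $B/\log n\to\infty$, or if $\log s/\log n\to0$. In the first two cases it is attained by $\Sigma=\mathrm{Id}$.*
2. *If $\log s/\log n\to0$ and $2\log n/B\to\kappa\in(0,\infty)$, the threshold of $\Sigma=\mathrm{Id}$ exceeds the optimal one by the factor $1+\log\tau(\kappa)/(2+\kappa)$. Its maximum is about $1.386$, at $\kappa\approx1.31$.*
3. *If $\log s/\log n\to1$, the optimal threshold is $d_\star(n)$, attained by $\Sigma=\mathrm{Id}$.*
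4. *In the regime of Theorem 2(ii), fix $\theta<1$. The lower and upper bounds on $d/(sB)$ both equal $2+(\sqrt\theta+o(1))\sqrt{2\kappa}$ as $\kappa\to0$, whereas $\Sigma=\mathrm{Id}$ needs $2+(1+o(1))\sqrt{2\kappa}$. Hence independent entries are strictly suboptimal for all small enough $\kappa$.*

The Lasso and the group Lasso therefore behave differently. For the Lasso, no correlation between the columns improves on $2s\log n$ at first order. For blocks of logarithmic size, correlations can lower the threshold.

Theorem 1 has two immediate extensions.

- It holds for $F\Phi$, where $F$ is any deterministic preconditioner. See the remark after Lemma 1.
- Let $B=1$, let $\Sigma$ be nonsingular, and let the noise be symmetric and independent of $(\Phi,x^0)$. If the Lasso has a unique solution with the signs of $x^0$ with probability tending to one, for any choice of $\lambda$, then $d\geqslant(2-o(1))s\log n$. Indeed, $\mathbf{IC}(x^0)=1$ has probability zero. When $\mathbf{IC}(x^0)>1$, the optimality conditions cannot hold for both $w$ and $-w$, so recovery fails with conditional probability at least $1/2$.

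Our results leave a gap when $\log s/\log n\to\theta\in(0,1)$ and $B$ is of order $\log n$. The optimal constant is not determined there, although $d_\star(n)/d_\star(s)<1.39$ always holds.

Theorem 1 also cannot extend to all matrices without a restriction on $n$. For $B=1$, split the columns into $K\gg s^2$ nearly equal clusters, and give each cluster its own plane, filled with pairwise non-parallel unit vectors. With probability tending to one the active columns lie in distinct planes, and then $\mathbf{IC}(x^0)<1$. This uses $d=2K$ measurements, however large $n$ is.

*b) Previous and Related Works:* The criterion goes back to Fuchs [4] for the Lasso, and to Bach [2] and Eldar and Rauhut [5] for blocks. Random block directions are the average-case model of [5].

Wainwright [6] found the threshold $2s\log(n-s)$ for the Lasso with $\Sigma=\mathrm{Id}$; see also [7]. His necessary condition for general $\Sigma$ carries a covariance-dependent factor that can be arbitrarily small, so it does not exclude better covariances. The same holds for the multivariate result of Obozinski, Wainwright and Jordan [8]. Theorem 1 has no such factor, and needs no assumption on eigenvalues, column norms or the margin $1-\mathbf{IC}(x^0)$.

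Candès and Recht [9] analyze the same certificate for blocks and independent entries. Theorem 2(i) is a routine sharpening of these computations, included as a baseline. Lower bounds valid for all decoders, such as [10], are driven by the measurement noise, whereas ours persists without noise. Data-dependent preconditioners [11] produce non-Gaussian designs and are not covered.

The proofs use classical ideas from information theory. Fletcher, Rangan and Goyal [12] interpreted $2s\log n$ as a limit due to interference between users. Bounding information by the energy of a signal is the principle of capacity per unit cost [13]. The design of Theorem 2(ii) is inspired by superposition coding [14].

## III. Sketch of the Proof

For a Gaussian design, the certificate is a population certificate plus a Gaussian perturbation, whose size is governed by $d-sB$. We freeze $s-1$ active blocks and regard the position of the last one as a message. If the criterion holds, this message can be decoded from the perturbed certificate, so Fano's inequality applies. The energy of the message is about $(d-sB)/s$ in units of the noise variance, whatever $\Sigma$ is. It must pay $2\log n$ for the position of the block. It must pay at least $B$ more, because the certificate has norm one on the active block while the noise stays below one on the other blocks.

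For Theorem 2(ii), blocks are grouped into about $s$ clusters. Most coordinates of a block are nearly shared by its cluster, so their fluctuations are maximized over about $s$ clusters rather than $n$ blocks. The remaining coordinates identify the block inside its cluster.

# Proofs

## I. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\ell=B+\log n$ and $D=d-sB+1$. We use the elementary facts

$$\tau(x)=1+x+\log\tau(x),\qquad\tau(x)\leqslant2+2x,\qquad\tau(x)=1+\sqrt{2x}+O(x)\ \text{ as }x\to0 .$$

They give $d_\star(n)=sB\,(1+\tau(2\log n/B))\leqslant4s\ell$. They also show that

$$B\log\tau(2\log m/B)=o(\ell)\quad\text{if } m\leqslant n \text{ and } 2\log m/B\to0\text{ or }\infty.\tag{2}$$

Write $\Sigma=A^*A$ and $\Phi=GA$, where $G$ has independent standard Gaussian entries. Let $Q_I$ be the orthogonal projector onto $(\operatorname{Im}A_I)^\perp$. When $A_I$ is injective, let $V^I=A_I(A_I^*A_I)^{-1}$, with column blocks $V_b^I$. The set

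$$\Omega_I=\{z:\ |A_j^*z|<1\text{ for all }j\notin I\}$$

is convex and symmetric. The following representation is standard [6], [9].

*Lemma 1: Fix $I$ and $u$, with $A_I$ injective and $d\geqslant sB$. Let $g$ be a standard Gaussian vector, and let $\chi$ be an independent chi-square variable with $D$ degrees of freedom. Then $\Phi^*\Phi_I^{+,*}u$ has the same law as*

$$A^*\big(V^Iu+|V^Iu|\,\chi^{-1/2}\,Q_Ig\big).$$

*Proof.* The vector $q=\Phi_I^{+,*}u$ depends only on $GA_I$, which is independent of $GQ_I$. Since $A_I^*G^*q=u$, the projection of $G^*q$ onto $\operatorname{Im}A_I$ is $V^Iu$. Given $q$, the remainder $Q_IG^*q$ has the law of $|q|Q_Ig$. Finally,

$$\frac{|V^Iu|^2}{|q|^2}=\frac{u^*(A_I^*A_I)^{-1}u}{u^*(\Phi_I^*\Phi_I)^{-1}u}$$

is chi-square with $D$ degrees of freedom, by the inverse Wishart identity [15, Thm. 3.2.12]. ∎

*Remark.* For the design $F\Phi$, the same argument applies to another vector $q$ that depends only on $GA_I$ and solves $\Phi_I^*q=u$. Its norm is at least $|\Phi_I^{+,*}u|$. By convexity of $\Omega_I$, success for both $g$ and $-g$ implies success at every lower noise level. So the failure probability for $\Phi$ is at most twice that for $F\Phi$.

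We also need an anti-concentration bound. Let $z$ be a centered Gaussian vector, or a linear image of independent uniform unit vectors of $\mathbb R^B$. Then

$$\mathbb P\big(|z|^2\geqslant(1-\gamma)\,\mathbb E|z|^2\big)\geqslant\gamma^2/8\qquad(0<\gamma<1).\tag{3}$$

This is the Paley–Zygmund inequality combined with $\mathbb E|z|^4\leqslant8(\mathbb E|z|^2)^2$. The moment bound holds with constant $3$ for Gaussian vectors. For unit vectors, write a standard Gaussian vector as $|g_k|u_k$, apply Jensen's inequality to the radii, and use $(\mathbb E|g_k|)^2\geqslant2B/\pi$. This gives the constant $3\pi^2/4<8$.

## II. Proof of Theorem 1

Let $\varepsilon=\mathbb P(\mathbf{IC}(x^0)\geqslant1)\to0$. In particular $d\geqslant sB$ eventually. Since $d_\star(s)\leqslant4s\ell$, it suffices to consider subsequences along which $d\leqslant4s\ell$ and $2\log s/B$ converges in $[0,\infty]$.

Fix $\gamma\in(0,1/20]$. Terms written $o(\cdot)$ may depend on $\gamma$, and are uniform in the block indices. Constants in $O(\cdot)$ are absolute.

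*a) Reduction to one block.* For $b\in I$, put

$$e_b=\|V_b^I\|_F^2,\qquad\sigma_b^2=(1-4\gamma)\,\frac{s\,e_b}{BD}.$$

We show that there exist a set $J$ of $s-1$ blocks and a set $S\subset J^c$, with $|S|\geqslant\gamma n/10$, having the following property. For each $b\in S$, with $I=J\cup\{b\}$, the matrix $A_I$ is injective and $V_b=V_b^I$ satisfies

$$(C_1)\qquad\mathbb P\big(V_bu_b+rQ_Ig\in\Omega_I\ \text{ for all }|r|\leqslant\sigma_b\big)=1-o(1),$$

$$(C_2)\qquad\frac1{|J^c|}\sum_{j\notin J}\|A_j^*V_b\|_F^2\leqslant\frac{9B}{\gamma s}.$$

Let $\varepsilon_I$ be the failure probability given $I$. Call $I$ good if $\varepsilon_I\leqslant\sqrt\varepsilon$. A uniform support is good with probability at least $1-\sqrt\varepsilon$, and $A_I$ is injective for good $I$. Fix a good $I$, and work with the variables $(u,g,\chi)$ of Lemma 1.

For $b\in I$, let $z=\sum_{k\in I\setminus b}V_k^Iu_k$ and $y_\pm=V_b^Iu_b\pm z$. Each of the four points

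$$y_+\pm|y_+|\chi^{-1/2}Q_Ig,\qquad y_-\pm|y_-|\chi^{-1/2}Q_Ig$$

lies in $\Omega_I$ with probability $1-\varepsilon_I$. Suppose that all four do. Since $|y_+|+|y_-|\geqslant2|z|$, convexity gives

$$V_b^Iu_b+rQ_Ig\in\Omega_I\quad\text{for all }|r|\leqslant|z|\chi^{-1/2}.$$

The pair $(z,\chi)$ is independent of $(u_b,g)$. By (3) and Markov's inequality, with probability at least $\gamma^3/16$,

$$\frac{|z|^2}{\chi}\geqslant\frac{1-\gamma}{1+\gamma}\cdot\frac{1}{BD}\sum_{k\in I\setminus b}e_k .$$

If $e_b\leqslant\frac{1+\gamma}{s}\sum_{k\in I}e_k$ and $s$ is large, the right side is at least $\sigma_b^2$. By independence, the event in $(C_1)$ then fails with probability at most $64\varepsilon_I/\gamma^3=o(1)$. By Markov's inequality, this bound on $e_b$ holds for a fraction at least $\gamma/2$ of the blocks $b\in I$.

Next, averaging over $\pm g$ shows that $V^Iu\in\Omega_I$ with probability at least $1-2\varepsilon_I$. By (3) with parameter $1/2$, it follows that $\mathbb E|A_j^*V^Iu|^2\leqslant2$ for every $j\notin I$. Equivalently,

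$$\sum_{b\in I}\|A_j^*V_b^I\|_F^2\leqslant2B .$$

So the average of $\|A_j^*V_b^I\|_F^2$ over $j\notin I$ is at most $8B/(\gamma s)$, except for a fraction at most $\gamma/4$ of the blocks $b\in I$. Including the term $j=b$, which equals $B$, gives $(C_2)$, because $n-s+1\geqslant s$.

Thus a uniform pair $(I,b)$ with $b\in I$ satisfies both conditions with probability at least $\gamma/5$. Conditioning on a suitable value of $J=I\setminus b$ proves the claim.

*b) A common reference noise.* Let $H=(\operatorname{Im}A_J)^\perp$. For $b\in S$, the columns of $V_b$ lie in $H$, and $A_b^*V_b=\mathrm{Id}$. For $\sigma>0$, define operators on $H$ by

$$M=\frac1{|J^c|}\sum_{j\notin J}Q_JA_jA_j^*Q_J,\qquad\Lambda=\big(\sigma^{-2}\mathrm{Id}+\nu M\big)^{-1},\qquad\nu=\gamma^2Bs .$$

We extend $\Lambda$ by zero on $H^\perp$. Condition $(C_2)$ gives

$$\|\Lambda^{-1/2}V_b\|_F^2\leqslant e_b/\sigma^2+9\gamma B^2\qquad(b\in S).\tag{4}$$

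Let $W$ be a centered Gaussian vector with covariance $\Lambda$. Put $X_j=A_j^*W$, whose covariance is $C_j=A_j^*\Lambda A_j$. For $b\in S$, the matrix $C_b$ is invertible, and

$$W=W_b+\Lambda A_bC_b^{-1}X_b,\tag{5}$$

where $W_b$ is independent of $X_b$ and takes values in $H_b=H\cap\operatorname{Ker}A_b^*$.

The precision matrix of $W_b$ on $H_b$ is the restriction of the quadratic form $\Lambda^{-1}\succeq\sigma^{-2}\mathrm{Id}$. Hence $\sigma Q_{J\cup b}\,g$ has the law of $W_b+W'$, for some independent centered Gaussian vector $W'$. Apply $(C_1)$ to $W_b+W'$ and to $W_b-W'$, and average. Whenever $\sigma\leqslant\sigma_b$, we obtain

$$\mathbb P\big(V_bu_b+rW_b\in\Omega_{J\cup b}\ \text{ for all }|r|\leqslant1\big)=1-o(1).\tag{6}$$

*c) The reference noise is small on most blocks.* Let $b_0\in S$ maximize $e_b$, and take $\sigma=\sigma_{b_0}$ in steps c) and d). For $z\in H$, let

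$$\Psi(z)=\Big(\frac1{|J^c|}\sum_{j\notin J}(|A_j^*z|-1)_+^2\Big)^{1/2}.$$

Since $\nu M\preceq\Lambda^{-1}$, the function $\Psi$ is $\nu^{-1/2}$-Lipschitz for the norm $|\Lambda^{-1/2}\cdot|$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi(W_{b_0})\leqslant1/\nu$.

By (6) with $r=\pm1$ and the symmetry of $\Omega_{J\cup b_0}$, the vector $W_{b_0}$ lies in $\Omega_{J\cup b_0}$ with probability at least $1/2$. On this event $\Psi(W_{b_0})=0$. Cauchy–Schwarz then gives $\mathbb E\Psi(W_{b_0})^2\leqslant2/\nu$. By (5), we also have $\mathbb E|\Lambda^{-1/2}(W-W_{b_0})|^2=B$. Therefore

$$\mathbb E\Psi(W)^2\leqslant\frac{2(2+B)}{\nu}\leqslant\frac{6}{\gamma^2s}.$$

By Markov's inequality, there is $S_1\subset S$, with $|S_1|\geqslant\gamma n/20$, such that

$$\mathbb E(|X_j|-1)_+^2\leqslant\frac{120}{\gamma^3s}\qquad(j\in S_1).\tag{7}$$

Put $c_j=B\det(C_j)^{1/B}$. The arithmetic-geometric mean inequality and (7) give

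$$c_j\leqslant\operatorname{tr}C_j\leqslant1+o(1)\qquad(j\in S_1).\tag{8}$$

We claim that, in fact,

$$B\log c_j\leqslant-B\log\tau(2\log s/B)+o(\ell)\qquad(j\in S_1).\tag{9}$$

If $2\log s/B$ tends to $0$ or $\infty$, this follows from (8) and (2). Otherwise $2\log s/B\to x_0\in(0,\infty)$, and $B\to\infty$. Fix $\zeta>0$ small enough that $\xi^2=\tau(x_0)/(1+\zeta)>1$. Suppose that $c_j\geqslant(1+\zeta)^4/\tau(x_0)$ for some $j\in S_1$, along a subsequence.

Then $\mathbb E|\xi X_j|^2\geqslant(1+\zeta)^3$. By (3), the event $|\xi X_j|\geqslant1+\zeta$ has probability bounded away from zero. Write $X_j=C_j^{1/2}g'$ with $g'$ standard. At the point $\xi X_j$, the density of $X_j$ divided by the density of $\xi X_j$ equals $\xi^Be^{-(\xi^2-1)|g'|^2/2}$. Since $|g'|^2/B\to1$ in probability,

$$\mathbb P(|X_j|\geqslant1+\zeta)\geqslant e^{-\frac B2(h(\xi^2)+o(1))}=s^{-h(\xi^2)/x_0+o(1)}.$$

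As $h(\xi^2)<x_0$, this contradicts (7). Letting $\zeta\to0$ proves (9).

The operator $\Lambda$ increases with $\sigma$, so (9) remains true for every $\sigma\leqslant\sigma_{b_0}$.

*d) Many blocks share one noise level.* For $j\in S_1$, Cauchy–Schwarz, (4) and (8) give

$$B^2=\big(\operatorname{tr}A_j^*V_j\big)^2\leqslant\operatorname{tr}C_j\cdot\|\Lambda^{-1/2}V_j\|_F^2\leqslant(1+o(1))\big(e_j/\sigma_{b_0}^2+9\gamma B^2\big).$$

Since $9\gamma\leqslant0.45$, we get $e_j\geqslant\sigma_{b_0}^2B^2/2$. With $D\leqslant4s\ell$, this yields

$$1\geqslant\frac{e_j}{e_{b_0}}\geqslant\frac{B}{10\,\ell}\geqslant\frac1{10(1+\log n)}.$$

This range is covered by $O(\gamma^{-1}\log\log n)$ intervals of ratio $1+\gamma$. So there is $S_2\subset S_1$, with $|S_2|=n^{1-o(1)}$, on which the numbers $e_b$ differ by a factor at most $1+\gamma$.

From now on, take $\sigma=\min_{b\in S_2}\sigma_b$. For every $b\in S_2$, both (6) and (9) hold, and

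$$\frac{e_b}{B\sigma^2}\leqslant\frac{1+\gamma}{1-4\gamma}\cdot\frac Ds .\tag{10}$$

*e) Decoding.* Choose $b$ uniformly in $S_2$. Choose $x$ independently and uniformly in the shell $\mathcal R=\{x\in\mathbb R^B:1\leqslant|x|\leqslant1+\gamma\}$. With $W_b$ independent of $x$, put

$$Y=V_bx+W_b .$$

We have $A_b^*Y=x$. By (6) with $r=1/|x|$, with probability $1-o(1)$ we have $|A_j^*Y|<|x|$ for all $j\notin J\cup\{b\}$. So $b$ is recovered as the maximizer of $|A_j^*Y|$ over $j\notin J$.

Let $P_b$ be the law of $Y$ given $b$, and let $P$ be the law of $W$. The mutual information between $b$ and $Y$ is at most the average of $\mathrm{KL}(P_b\|P)$. Fano's inequality therefore gives

$$(1-o(1))\log n\leqslant\max_{b\in S_2}\mathrm{KL}(P_b\|P)+\log2 .\tag{11}$$

We compute this divergence by conditioning on $x=A_b^*Y$. The marginal law of $x$ is uniform on $\mathcal R$ under $P_b$, and Gaussian with covariance $C_b$ under $P$. The marginal divergence is

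$$\tfrac12\mathbb E\,x^*C_b^{-1}x+\tfrac12\log\det(2\pi C_b)-\log\operatorname{vol}\mathcal R .$$

By (5), the two conditional laws are the translates of the law of $W_b$ by $V_bx$ and by $\Lambda A_bC_b^{-1}x$. The difference of these vectors lies in $H_b$. The second one is $\Lambda^{-1}$-orthogonal to $H_b$, with squared $\Lambda^{-1}$-norm $x^*C_b^{-1}x$. The conditional divergence is thus

$$\tfrac12\big(|\Lambda^{-1/2}V_bx|^2-x^*C_b^{-1}x\big).$$

Adding the two contributions gives

$$\mathrm{KL}(P_b\|P)=\tfrac12\mathbb E|\Lambda^{-1/2}V_bx|^2+\frac B2\log\frac{2\pi c_b}{B}-\log\operatorname{vol}\mathcal R .$$

The shell has at least $\gamma$ times the volume of the unit ball. Stirling's formula gives $\log\operatorname{vol}\mathcal R\geqslant\frac B2\log\frac{2\pi e}{B}-o(\ell)$. Moreover, $\mathbb E\,xx^*\preceq(1+\gamma)^2\mathrm{Id}/B$. Using (4), (9), (10) and $D/s\leqslant4\ell$, we obtain

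$$\mathrm{KL}(P_b\|P)\leqslant\frac D{2s}-\frac B2-\frac B2\log\tau\Big(\frac{2\log s}B\Big)+O(\gamma\ell)+o(\ell).$$

Insert this in (11), and recall that $d=D+sB-1$. We find

$$d\geqslant d_\star(s)-O(\gamma s\ell)-o(s\ell).$$

Since $d_\star(s)\geqslant2s\ell$ and $\gamma$ is arbitrary, Theorem 1 follows. ∎

## III. Proof of Theorem 2

Chernoff's bound reads $\mathbb P(\chi_k^2\geqslant kt)\leqslant e^{-kh(t)/2}$ for $t\geqslant1$. By convexity, $h((1+\zeta)t)\geqslant(1+\zeta)h(t)$. Hence, for $m\to\infty$ chi-square variables with $k$ degrees of freedom and arbitrary dependence,

$$\text{their maximum is at most }(1+o_{\mathbb P}(1))\,k\,\tau(2\log m/k).\tag{12}$$

*a) Independent entries.* Let $\Sigma=\mathrm{Id}$ and $d\geqslant sB$. By Lemma 1, $\mathbf{IC}(x^0)^2$ has the law of $s/\chi$ times the maximum of $n-s$ independent $\chi_B^2$ variables.

If $d\geqslant(1+\zeta)d_\star(n)$, then $D\geqslant(1+\zeta)sB\,\tau(2\log n/B)$. So (12) gives $\mathbf{IC}(x^0)^2\leqslant(1+\zeta)^{-1}+o_{\mathbb P}(1)$.

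If $2\log n/B\to\kappa\in(0,\infty)$, Cramér's theorem and independence show that the maximum is $(\tau(\kappa)+o_{\mathbb P}(1))B$. When $d\leqslant(1-\zeta)d_\star(n)$, either $d<sB$ and $\Phi_I$ is not injective, or $D\leqslant(1-\zeta+o(1))sB\,\tau(\kappa)$. In the latter case $\mathbf{IC}(x^0)^2\geqslant(1-\zeta)^{-1}-o_{\mathbb P}(1)$. This proves (i).

*b) The correlated design.* Set

$$v_1=\frac{1-a}{(1-f)\,\tau(\theta\kappa/(1-f))},\qquad v_2=\frac{a}{f\,\tau(\kappa/f)},\qquad t_0=\frac{1-f}{v_1}+\frac f{v_2}.$$

Condition (1) says that $\alpha=t_0/(\mu-1)<1$. Let $\omega^2=v_2/v_1$. Let $\varrho\in(0,1)$ be a constant, chosen at the end.

Split each block into $B_2=\lfloor fB\rfloor$ private coordinates and $B_1=B-B_2$ shared coordinates. Partition the $n$ blocks into $K=s\lceil\log n\rceil$ clusters whose sizes differ by at most one. This is possible because $\theta<1$. Let $k(j)$ be the cluster of block $j$, and define

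$$\Phi_j=\Big(\sqrt\varrho\,E_{k(j)}+\sqrt{1-\varrho}\,U_j\ ,\ \ \omega Z_j\Big).$$

Here $E_k,U_j\in\mathbb R^{d\times B_1}$ and $Z_j\in\mathbb R^{d\times B_2}$ are independent standard Gaussian matrices. The resulting covariance has bounded diagonal and satisfies $\Sigma\succeq\min(1-\varrho,\omega^2)\,\mathrm{Id}$.

Write $u_b=(u_b',u_b'')$ for the shared and private parts. By [16, Lemma 2.2],

$$\mathbb P(|u_b''|^2\leqslant a)\leqslant\exp\big(-\tfrac B2\,\mathrm{kl}(B_2/B,a)\big).$$

Since $\mathrm{kl}(f,a)>\theta\kappa$, a union bound shows that, with probability tending to one,

$$\max_{b\in I}|u_b'|^2\leqslant1-a .\tag{13}$$

The expected number of active blocks that share their cluster with another active block is $O(s^2/K)=o(s)$. The shared part of each such block contributes at most $1/(1-\varrho)$ to an upper bound for $u^*(A_I^*A_I)^{-1}u$. Therefore

$$|V^Iu|^2\leqslant s\big(1-f+f/\omega^2+o_{\mathbb P}(1)\big)=s\big(v_1t_0+o_{\mathbb P}(1)\big).$$

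Since $D\geqslant(\mu-1)sB$, the noise level $\sigma=|V^Iu|\chi^{-1/2}$ of Lemma 1 satisfies

$$B\sigma^2\leqslant\alpha v_1+o_{\mathbb P}(1).\tag{14}$$

We now bound $\eta_j=A_j^*(V^Iu+\sigma Q_Ig)=(\eta_j',\eta_j'')$ uniformly over $j\notin I$.

- *Private part.* The vector $\eta_j''$ is $\sigma\omega$ times a standard Gaussian vector of dimension $B_2$. By (12) and (14),
$$|\eta_j''|^2\leqslant\alpha v_2f\,\tau(\kappa/f)+o_{\mathbb P}(1)=\alpha a+o_{\mathbb P}(1).$$

- *Shared part, cluster with no active block.* We have $\eta_j'=\sigma(\sqrt\varrho\,g_{k(j)}+\sqrt{1-\varrho}\,\tilde g_j)$, with standard Gaussian vectors of dimension $B_1$. There are at most $K=n^{\theta+o(1)}$ vectors $g_k$. Applying (12) to each family and using the definition of $v_1$,
$$|\eta_j'|\leqslant\sqrt{1-a}+\sqrt{(1-\varrho)\,v_1\tau(\kappa)}+o_{\mathbb P}(1).$$

- *Shared part, cluster with $r\geqslant1$ active blocks.* The population term is $\frac{\varrho}{1+(r-1)\varrho}\sum_bu_b'$, summed over these $r$ blocks. Its norm is at most $\sqrt{1-a}$ by (13). Given $\sigma$, the noise term is an isotropic Gaussian vector with variance at most $\sigma^2(1-\varrho^2)$ per coordinate. Hence
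$$|\eta_j'|\leqslant\sqrt{1-a}+\sqrt{(1-\varrho^2)\,v_1\tau(\kappa)}+o_{\mathbb P}(1).$$

In all cases,

$$\max_{j\notin I}|\eta_j|^2\leqslant\Big(\sqrt{1-a}+\sqrt{(1-\varrho^2)\,v_1\tau(\kappa)}\Big)^2+\alpha a+o_{\mathbb P}(1).$$

As $\varrho\to1$, the deterministic part tends to $1-(1-\alpha)a<1$. Fixing $\varrho$ close enough to $1$ proves (ii). ∎

## IV. Proof of Corollary 1

*Claims 1 and 2.* Theorem 1 gives the lower bound. If $B/\log n$ tends to $0$ or $\infty$, then (2) gives $d_\star(n)=(2+o(1))s\ell$, and Theorem 2(i) applies.

Suppose that $\log s/\log n\to0$. By passing to subsequences, it remains to treat the case $2\log n/B\to\kappa\in(0,\infty)$. Take $\theta=0$ in (1), and let $a\uparrow f$ and then $f\downarrow0$. The right side of (1) tends to

$$\lim_{f\to0}\big(2-f+f\,\tau(\kappa/f)\big)=2+\kappa,$$

and $(2+\kappa)sB\sim2s\ell$. By Theorem 2(i), independent entries need $(2+\kappa+\log\tau(\kappa))sB$ measurements. With $t=\tau(\kappa)$, the ratio of the two thresholds is $(1+t)/(1+t-\log t)$. It is maximal when $\log t=1+1/t$, that is, at $t\approx3.59$. The same maximum bounds $d_\star(n)/d_\star(s)$ in all regimes.

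*Claim 3.* The function $\log\tau$ is concave and vanishes at $0$. Hence $d_\star(s)\geqslant\frac{\log s}{\log n}\,d_\star(n)$, and Theorems 1 and 2(i) match.

*Claim 4.* Theorem 1 gives the lower bound

$$2+\kappa+\log\tau(\theta\kappa)=2+\sqrt{2\theta\kappa}+O(\kappa).$$

For the upper bound, fix $f$, and choose $a<f$ with $\mathrm{kl}(f,a)=\kappa$. Then $f-a=O(\sqrt\kappa)$, and

$$\frac{(1-f)^2}{1-a}+\frac{f^2}{a}=1+\frac{(f-a)^2}{a(1-a)}=1+O(\kappa),$$

with constants depending on $f$. The right side of (1) therefore equals

$$2+\sqrt{2\kappa}\,\big(\sqrt{\theta(1-f)}+\sqrt f\,\big)+O(\kappa).$$

Letting $\kappa\to0$ and then $f\to0$ gives the stated upper bound. For $\Sigma=\mathrm{Id}$, Theorem 2(i) gives $1+\tau(\kappa)=2+\sqrt{2\kappa}+O(\kappa)$. ∎
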